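# Completely positive tensors can be completed efficiently at the statistical limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor completion is the problem of reconstructing a tensor of order $m$ and side $n$ from a random sample of its entries. Roughly $n$ entries suffice statistically, but general polynomial-time methods need roughly $n^{m/2}$. We close this gap for completely positive tensors, that is, sums of tensor powers of nonnegative vectors. For noisy entries, we give a semidefinite algorithm that reaches mean squared error $\varepsilon$ from $O(n/\varepsilon^2)$ samples for every $\varepsilon\ge n^{-1/(m-1)}$. It needs no assumption on rank, incoherence or conditioning, and its sample size is minimax optimal. For noiseless entries and bounded coherence, we give a polynomial-time algorithm that recovers the tensor exactly from $(1+o(1))\,n\log n/(m\rho)$ samples, where $\rho$ is the relative minimum distance of the code spanned by the slices. This threshold is sharp for every such tensor with positive factors. The factors may be linearly dependent, and the sample size does not involve the condition number.

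## 1 Introduction

Data on interactions among $m$ items at a time are naturally stored in a tensor of order $m$, and usually only a few entries are observed. Tensor completion asks for the remaining entries. For $m\ge3$ and uniform sampling, the known guarantees fall into two groups: (1) results that need about $n$ entries but come without an efficient algorithm [6, 8, 11]; (2) polynomial-time algorithms that need about $n^{m/2}$ entries [5, 7, 13, 15, 16, 19]. The gap has been closed for rank one [3] and for specially designed sampling patterns [22].

Two forms of the remaining question have been raised explicitly. Bugg, Chen and Aswani [6] ask for algorithms that attain the information-theoretic rate from noisy entries. They attain it for nonnegative tensors, but through an NP-hard program. Hamaguchi and Tanigawa [11] show that $(1+o(1))n\log n$ entries determine a generic tensor of fixed rank. They point out that no polynomial-time algorithm is known to succeed with $O(n\log n)$ entries.

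Some structure is presumably needed, and nonnegativity alone is not enough. For $x\in\{\pm1\}^n$, the tensor $(1+x^{\otimes m})/2$ is a sum of $2^{m-1}$ nonnegative rank-one tensors. Completing it from noisy entries is the noisy XOR problem, which is believed to require about $n^{m/2}$ samples in polynomial time (see [5]). The closest positive result is due to Yu and Xi [20]. They obtain a consistent estimate from $n^{1+\kappa}$ entries, for any fixed $\kappa>0$, when the tensor has low rank and suitable pairwise marginals retain each latent factor with non-negligible weight.

In this paper, we answer both questions for completely positive tensors. These tensors are the edge-probability tensors of assortative hypergraph models with overlapping communities, and the moment tensors of nonnegative random vectors. With noise, we attain the minimax rate in polynomial time for tensors of arbitrary rank. Without noise, we attain the sharp threshold of each individual tensor. Neither result assumes that the factors are identifiable, or that all of them can be detected in the pairwise marginal.

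Several ingredients come from earlier work. Averaging a sparsely observed tensor into a matrix is used in [20, 21]. He and Cheng [12] estimate Gaussian mixtures by separately fitting the moment terms that contain exactly one direction missed by a spectral step, and Section 4 uses the same decomposition. Our use of Grothendieck's inequality follows [10, 17]. Lemma 6.1 is a noisy version of the maximal-volume and barycentric-spanner arguments of [9, 4]. Alternating progress on most rows with repair of the others appears in matrix completion in [14]. Spending a vanishing fraction of the sample on a first estimate, and the rest on node-wise refinement, is the scheme used for block models in [1, 21].

### 1.1 The completely positive model

Fix an integer $m\ge3$ and let $[n]=\{1,\dots,n\}$.

**Definition 1.1.** A tensor $T$ indexed by $[n]^m$ is *completely positive* if $T=\sum_k u_k^{\otimes m}$ for finitely many vectors $u_k\in[0,\infty)^n$, called its factors. The data are $N$ independent and identically distributed pairs $(\omega_s,y_s)$, where $\omega_s$ is uniform on $[n]^m$.

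- In the *noisy model*, $|y_s|\le1$, $\mathbb E(y_s\mid\omega_s)=T_{\omega_s}$, and $T$ belongs to
$$\mathcal C=\operatorname{conv}\{u^{\otimes m}:u\in[0,1]^n\}.$$
- In the *noiseless model*, $T\neq0$ and $y_s=T_{\omega_s}$.

The class $\mathcal C$ is the symmetric counterpart of the class studied in [6]. It places no bound on the number of factors.

Exact completion requires two more parameters. Let $S$ be the span of the factors. Its dimension $r$ is the multilinear rank of $T$. The *coherence* of $T$ is
$$L(T)=\max_{0\ne f\in S}\frac{\max_i f(i)^2}{n^{-1}\sum_i f(i)^2}.$$
This is $\mu r$ in the usual notation, so $r\le L(T)$. The *slices* of $T$ are the $n$ tensors obtained by fixing the first index. Let $\rho(T)$ be the smallest fraction of nonzero entries in a nonzero linear combination of slices.

### 1.2 Summary of main results

Define
$$N^*(T)=\frac{n\log n}{m\,\rho(T)}.$$
Theorems 2.1 and 2.2 show that the minimax mean squared error over $\mathcal C$ has order $\sqrt{n/N}$, and is attained in polynomial time, when $n\le N\le n^{(m+1)/(m-1)}$. Theorems 2.3 and 2.4 show that $N^*(T)$ is both the statistical and the computational threshold for exact completion. Table 1 collects these results.

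*Table 1. Regions for completion.*

| Model | Region | Conclusion |
|---|---|---|
| Noisy, any rank | $n\le N\le n^2$ | Worst-case error is $\Omega(\sqrt{n/N})$ |
| Noisy, any rank | $n\le N\le n^{(m+1)/(m-1)}$ | Error $O(\sqrt{n/N})$ in polynomial time |
| Noiseless, bounded coherence, positive factors | $N\le(1-\xi)N^*$ | The data do not determine $T$ |
| Noiseless, bounded coherence | $N\ge(1+\xi)N^*$ | Exact completion in polynomial time |

We write $\operatorname{avg}$ for a uniform average. For vectors, matrices and tensors indexed by $[n]$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ use averages in place of sums. Likewise,
$$A(f_1,\dots,f_m)=\operatorname*{avg}_{i_1,\dots,i_m}A_{i_1\dots i_m}\prod_l f_l(i_l),\qquad \|A\|_\square=\max_{\|f_l\|_\infty\le1}|A(f_1,\dots,f_m)|.$$
The vector $e_i$ is $n$ times the indicator of $i$, so $A(e_{i_1},\dots,e_{i_m})$ is an entry of $A$. We write an index tuple as $(i,w)$ with $w=(i_2,\dots,i_m)$. The ordinary Euclidean inner product and the Euclidean or Frobenius norm are $x\cdot z$ and $|x|$. The entrywise product is $\circ$.

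## 2 Main Results

We treat the noisy model first and the noiseless model second. In each case the lower bound comes before the algorithm that matches it.

### 2.1 Minimax rate for arbitrary rank

**Theorem 2.1.** *There is $c_m>0$ such that the following holds for all large $n$ and $n\le N\le n^2$. For every estimator $\widehat T$ there is an instance of the noisy model with $\mathbb E\|\widehat T-T\|_2^2\ge c_m\sqrt{n/N}$.*

The matching algorithm reads a subspace off the pairwise marginal. It then estimates the part of $T$ that leaves this subspace in at most one mode. Put
$$\lambda=\max\{\sqrt{n/N},\,N^{-1/(m+1)}\},$$
and define a seminorm on $n\times n$ matrices by
$$\|E\|_*=\max\Big\{|\langle E,K\rangle|:\ K\succeq0,\ \operatorname*{avg}_iK_{ii}\le1,\ \max_iK_{ii}\le4/\lambda\Big\}.$$
Let $\mathcal K_d$ be the set of $n\times d$ matrices $(x_i\cdot z_j)$, where $x_i,z_j$ are vectors with $|x_i|\le1$ and $\sum_j|z_j|^2\le1$. This compact convex set is described by semidefinite constraints on the Gram matrix. For an $n\times d$ matrix with rows $A_i$, put $\|A\|^2=\operatorname{avg}_i|A_i|^2$.

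> **Algorithm 1. Two semidefinite programs for noisy completion.**
>
> **Step 1: splitting.** Take two disjoint batches of $N'=\lfloor N/2\rfloor$ observations. From batch $t$ form $Y^{(t)}_\omega=(n^m/N')\sum_{s:\omega_s=\omega}y_s$.
>
> **Step 2: subspace.** Let $Z_{ij}=Y^{(1)}(e_i,e_j,1,\dots,1)$. Let $\widehat M$ minimize $\|Z-K\|_*$ over $K\succeq0$ with all $K_{ii}\le1$. Write $\widehat M=\sum_j\mu_j\phi_j\phi_j^{\top}$, with the $\phi_j$ orthonormal for $\langle\cdot,\cdot\rangle$. Let $\phi_1,\dots,\phi_R$ be those with $\mu_j>\lambda$, and let $\Pi$ be the orthogonal projection onto their span.
>
> **Step 3: refinement.** Put $\phi(i)=(\phi_j(i))_{j\le R}$, $\Psi(w)=\phi(i_2)\otimes\dots\otimes\phi(i_m)$ and $d=R^{m-1}$. Let $\widehat A$ be the nearest point of $\mathcal K_d$ to the matrix with rows $Z'_i=\operatorname{avg}_wY^{(2)}_{i,w}\Psi(w)$. Set $\widehat U_{i,w}=\widehat A_i\cdot\Psi(w)$.
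>
> **Output:** $\widehat T=\sum_{l=1}^m\widehat U^{(l)}-(m-1)\Pi^{\otimes m}\widehat U$, where $\widehat U^{(l)}$ is $\widehat U$ with its first mode moved to position $l$. If $R=0$, output $0$.

**Theorem 2.2.** *For every $T\in\mathcal C$ and $N\ge n$, Algorithm 1 runs in time polynomial in $n$ and $N$, and*
$$\mathbb E\|\widehat T-T\|_2^2\le C_m\Big(\sqrt{n/N}+N^{-1/(m+1)}\Big).$$

The first term dominates when $N\le n^{(m+1)/(m-1)}$. In particular, the error tends to zero as soon as $N/n\to\infty$. To our knowledge, earlier polynomial-time guarantees covering $\mathcal C$ need at least $n^{m/2}$ entries even for small constant error [5]. We do not claim that the second term is optimal.

### 2.2 Sharp threshold for exact completion

**Theorem 2.3.** *Fix $L$ and $\xi\in(0,1)$. Suppose that $L(T)\le L$, that the factors of $T$ are strictly positive, and that $N\le(1-\xi)N^*(T)$. Then with probability $1-o(1)$, infinitely many completely positive tensors agree with $T$ on all observed entries. They can be chosen with the same number of factors, the same multilinear rank, and coherence arbitrarily close to $L(T)$. They can be chosen rational if $T$ is rational.*

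The threshold depends on the tensor. A positive tensor of rank one has $\rho=1$. For another example, take $m=3$ and two factors, where $u_1$ equals $2$ on half of the indices and $1$ on the rest, and $u_2=3-u_1$. Then $\rho=1/2$, so twice as many entries are needed.

### 2.3 Efficient algorithm for exact completion

To speak of exact output in finite time, we assume that the entries of $T$ are integers of size at most $2^b$. This covers rational tensors by scaling. The algorithm is given $b\ge1$ and an integer $L\ge L(T)$.

The algorithm maintains a *state*. This consists of an order-$m$ tensor $\widehat G$ on $\mathbb R^L$ and vectors $c_1,\dots,c_n$ in the box $\mathcal Q=[-4L,4L]^L$. The state represents the tensor
$$X_{i_1\dots i_m}=\widehat G[c_{i_1},\dots,c_{i_m}],$$
where square brackets denote ordinary contraction. There are two subroutines.

**Span** takes a noisy bilinear form of rank at most $L$. It returns $L$ bounded vectors that approximately span the first argument of the form. It is described in Lemma 6.1.

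**Fit** takes an index $i$, a list of observed entries $T_{i,w}$ and a level $\delta$. It looks for $c\in\mathcal Q$ such that
$$\big|T_{i,w}-\widehat G[c,c_{i_2},\dots,c_{i_m}]\big|\le2\Lambda\delta$$
for every listed entry. While this linear system is infeasible, it finds an inclusion-minimal infeasible sublist and discards all of it. It then returns a feasible $c$. When Fit is applied to all indices, every call uses the old vectors $c_j$.

Below, $\Lambda,C_0,C_1,C_2$ are the constants from Section 6. The map $\operatorname{clip}_t$ truncates entries to $[-t,t]$.

> **Algorithm 2. Iterated projection plus refinement for exact completion.**
>
> **Step 1: splitting.** Let $\eta=1/\lceil\log\log n\rceil$ and $\varepsilon=C_2\eta$. The first $N_1=4mn/\eta^2$ observations form $\Omega_1$. The rest form $\Omega_2$, of which we keep only the first $\lceil L^mn\log n\rceil$ if there are more. Let $P_\omega=(n^m/N_1)\,\#\{s\in\Omega_1:\omega_s=\omega\}$.
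>
> **Step 2: iteration.** Start from the zero state and $\delta=2^b$. Repeat the following $O_{m,L}(b)$ times, with $\gamma=C_0(\varepsilon+\eta)\delta$.
>
> (a) Form $Y=X+P\circ\operatorname{clip}_{\Lambda\delta}(T-X)$. This uses only observed entries.
>
> (b) Run Span on $(f,h)\mapsto Y(f,h,1,\dots,1)$ with error $\gamma$. Let $\Phi$ be the output list together with the constant vector $1$, and let $J=\Phi^{m-1}$.
>
> (c) Run Span on $(f,h)\mapsto\sum_{\varphi\in J}h(\varphi)Y(f,\varphi)$ with error $|J|\gamma$, obtaining $F=(F_1,\dots,F_L)$. Set $\widehat G_{j_1\dots j_m}=Y(F_{j_1},\dots,F_{j_m})$. Let $c_i$ minimize $\max_{\varphi\in J}|Y(e_i-Fc,\varphi)|$ over $c\in\mathcal Q$.
>
> (d) Replace each $c_i$ by the output of Fit at level $C_1\gamma$, using the observations in $\Omega_1$ with first index $i$. Then halve $\delta$.
>
> **Step 3: refinement.** Replace each $c_i$ by the output of Fit at level $\delta$, using the observations in $\Omega_2$ that contain $i$ exactly once. By symmetry, these can be written as $T_{i,w}$.
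>
> **Output:** $X$, with each entry rounded to the nearest integer.

**Theorem 2.4.** *Fix $L$ and $\xi\in(0,1)$. Let $T$ be completely positive, with $L(T)\le L$ and integer entries of size at most $2^b$. If $N\ge(1+\xi)N^*(T)$, then with probability $1-o(1)$ Algorithm 2 outputs $T$ in time polynomial in $n$ and $b$. The $o(1)$ term is uniform in $T$ and $b$.*

Every round of Step 2 reuses the same observations. This is why precision and conditioning affect only the running time. If $L$ grows with $n$, then $(2L)^{O_m(1)}n\log n$ entries suffice; see Remark 6.6.

## 3 Proof of Theorem 2.1

We use Assouad's method. Let $I\subset[n]$ have size a power of two in $(n/4,n/2]$. Put $R=\lceil\sqrt{mN/n}\rceil$, so that $R<|I|$ for large $n$. Let $\chi_1,\dots,\chi_R$ be distinct nonconstant Walsh functions on $I$. Given signs $\sigma=(\sigma_{jk})_{j\notin I,\,k\le R}$, let $x_k$ equal $\chi_k$ on $I$ and $\sigma_{jk}$ at each $j\notin I$. Define
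$$T^\sigma=\frac1{4R}\sum_{k=1}^R\left[\Big(\frac{1+x_k}2\Big)^{\otimes m}+\Big(\frac{1-x_k}2\Big)^{\otimes m}\right].$$
This tensor lies in $\mathcal C$, and its entries lie in $[0,1/2]$. Let the responses take values in $\{\pm1\}$.

Flipping $\sigma_{jk}$ changes only entries that contain $j$, each by at most $1/(2R)$. The Kullback–Leibler divergence between signs with means $t,t'\in[0,1/2]$ is at most $\frac43(t-t')^2$. Hence the divergence between the two laws of the data is at most $mN/(3nR^2)\le1/3$. By Pinsker's inequality, for uniform $\sigma$ every guess of $\sigma_{jk}$ is wrong with probability at least $1/4$.

For $j\notin I$, orthogonality gives
$$\operatorname*{avg}_{w\in I^{m-1}}T^\sigma_{j,w}\,\chi_k(i_2)=\frac{\sigma_{jk}}{2^{m+1}R}.$$
Guess $\sigma_{jk}$ by the sign of the same average of $\widehat T$. Bessel's inequality on $I^{m-1}$, applied for each $j\notin I$, yields
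$$\mathbb E\|\widehat T-T^\sigma\|_2^2\ge\frac{4^{-(m-1)}}n\cdot\frac{nR}2\cdot\frac14\cdot\frac1{(2^{m+1}R)^2}\ge c_m\sqrt{\frac nN}.$$
This holds on average over $\sigma$, and so it holds for some $\sigma$. $\square$

## 4 Proof of Theorem 2.2

In this section, $\lesssim$ hides factors that depend only on $m$. We use two standard results.

*Grothendieck's inequality* (see [2]). If $E$ is a real matrix and $|x_i|,|z_j|\le1$, then
$$\Big|\sum_{i,j}E_{ij}\,x_i\cdot z_j\Big|\le2\max_{\sigma_i,\sigma'_j\in\{\pm1\}}\sum_{i,j}E_{ij}\sigma_i\sigma'_j.$$

*Matrix Chernoff inequality* [18, Theorem 5.1.1]. If the $H_s$ are independent positive semidefinite $d\times d$ matrices with $\|H_s\|_{\rm op}\le\beta$, then
$$\mathbb E\Big\|\sum_sH_s\Big\|_{\rm op}\le2\Big\|\sum_s\mathbb EH_s\Big\|_{\rm op}+\beta\log d.$$

Write $T=\sum_kp_ku_k^{\otimes m}$, where $u_k\in[0,1]^n$ and $p$ is a probability vector. With $\bar u_k=\operatorname{avg}_iu_k(i)$, the pairwise marginal is
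$$M=\mathbb EZ=\sum_kp_k\bar u_k^{\,m-2}u_ku_k^\top.$$
The choice of $\lambda$ gives
$$\lambda\le1,\qquad n\le\lambda^2N,\qquad\lambda^{-(m-1)}\le\lambda^2N.\tag{4.1}$$

**Lemma 4.1.** $\mathbb E\|\widehat M-M\|_*\lesssim\lambda$.

*Proof.* The matrix $M$ is feasible in Step 2, so $\|\widehat M-M\|_*\le2\|Z-M\|_*$. Let
$$\mathcal B=\{f:\|f\|_2\le1,\ \|f\|_\infty\le2\lambda^{-1/2}\}.$$
If $K$ is feasible in the definition of $\|\cdot\|_*$, then every vector $(\pm\sqrt{K_{ii}})_i$ lies in $\mathcal B$. Grothendieck's inequality for the matrix $((Z-M)_{ij}\sqrt{K_{ii}K_{jj}})$ therefore gives
$$\|Z-M\|_*\le2\sup_{f,h\in\mathcal B}|(Z-M)(f,h)|.$$

The set $\mathcal B$ is the unit ball of a norm, so it has a $1/4$-net of size at most $9^n$ in that norm. The supremum is at most twice the maximum over pairs from the net. For fixed $f,h\in\mathcal B$, the value $Z(f,h)$ is an average of $N'$ independent copies of $y\,f(i_1)h(i_2)$. These have second moment at most $1$ and size at most $4/\lambda$. By Bernstein's inequality, a union bound and (4.1),
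$$\mathbb E\|Z-M\|_*\lesssim\sqrt{\frac nN}+\frac n{\lambda N}\le2\lambda.\qquad\square$$

Let $Q=I-\Pi$. Since $\widehat M\succeq0$ and $\widehat M_{ii}\le1$, we have
$$|\phi(i)|^2\le1/\lambda\ \text{ for all }i,\qquad R=\operatorname*{avg}_i|\phi(i)|^2\le1/\lambda.\tag{4.2}$$
Put $U=(I\otimes\Pi^{\otimes(m-1)})T$ and $\widetilde T=\sum_lU^{(l)}-(m-1)\Pi^{\otimes m}U$. The next lemma is where complete positivity is used.

**Lemma 4.2.** $\|T-\widetilde T\|_2^2\le\binom m2\big(\lambda+\|\widehat M-M\|_*\big)$.

*Proof.* Expand $T=(\Pi+Q)^{\otimes m}T$ into $2^m$ orthogonal terms. Since $T$ is symmetric, $\widetilde T$ is the sum of the terms with at most one factor $Q$. Every other term has $Q$ in some pair of positions. Hence
$$\|T-\widetilde T\|_2^2\le\binom m2\big\|(Q\otimes Q\otimes I^{\otimes(m-2)})T\big\|_2^2=\binom m2\sum_{k,k'}p_kp_{k'}\langle Qu_k,u_{k'}\rangle^2\langle u_k,u_{k'}\rangle^{m-2}.$$
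We have $0\le\langle u_k,u_{k'}\rangle\le\bar u_{k'}$, so the double sum is at most $\sum_kp_kM(Qu_k,Qu_k)$.

By (4.2), $\|\Pi u_k\|_\infty\le\lambda^{-1/2}$. Thus $Qu_k\in\mathcal B$, and $(Qu_k)(Qu_k)^\top$ is feasible in the definition of $\|\cdot\|_*$. It follows that
$$M(Qu_k,Qu_k)\le\widehat M(Qu_k,Qu_k)+\|\widehat M-M\|_*\le\lambda+\|\widehat M-M\|_*.\qquad\square$$

**Lemma 4.3.** *Conditionally on the first batch, $\mathbb E\|\widehat U-U\|_2^2\lesssim\lambda$.*

*Proof.* We may assume $R\ge1$. Let $A=\mathbb EZ'$. Then $U_{i,w}=A_i\cdot\Psi(w)$. Since $\operatorname{avg}_w\Psi(w)\Psi(w)^\top=I$, we have $\|\widehat U-U\|_2=\|\widehat A-A\|$.

Put $v_k=(\langle u_k,\phi_j\rangle)_{j\le R}$, so that $|v_k|\le1$ and $A_i=\sum_kp_ku_k(i)v_k^{\otimes(m-1)}$. The vectors $x_i=(\sqrt{p_k}\,u_k(i))_k$ and $z_j=(\sqrt{p_k}\,(v_k^{\otimes(m-1)})_j)_k$ show that $A\in\mathcal K_d$. Let $E=Z'-A$. Since $\widehat A$ is a projection onto a convex set containing $A$,
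$$\|\widehat A-A\|^2\le\operatorname*{avg}_iE_i\cdot(\widehat A_i-A_i)\le2\sup_{K\in\mathcal K_d}\Big|\operatorname*{avg}_iE_i\cdot K_i\Big|.$$
By Cauchy–Schwarz and then Grothendieck's inequality, the square of this supremum is at most
$$\sup_{|x_i|\le1}\operatorname*{avg}_{i,i'}(E_i\cdot E_{i'})(x_i\cdot x_{i'})\le2\max_{f\in\{\pm1\}^n}\Big|\operatorname*{avg}_if(i)E_i\Big|^2.$$

Take a $1/2$-net of the unit sphere of $\mathbb R^d$, of size at most $5^d$. For $z$ in the net, $z\cdot\operatorname{avg}_if(i)E_i$ is the centered average of the variables $y_sf(i_s)\,z\cdot\Psi(w_s)$, where $\omega_s=(i_s,w_s)$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_f\Big|\operatorname*{avg}_if(i)E_i\Big|\lesssim\frac{\sqrt{n+d}}N\Big(\mathbb E\Big\|\sum_s\Psi(w_s)\Psi(w_s)^\top\Big\|_{\rm op}\Big)^{1/2}.$$
By (4.1) and (4.2), both $d$ and $|\Psi(w)|^2$ are at most $\lambda^{-(m-1)}\le\lambda^2N$. The matrix Chernoff inequality bounds the last expectation by
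$$2N+(m-1)\lambda^2N\log(1/\lambda)\lesssim N.$$
The resulting bound is $\lesssim\sqrt{(n+d)/N}\lesssim\lambda$. $\square$

*Proof of Theorem 2.2.* We have
$$\|\widehat T-T\|_2\le(2m-1)\|\widehat U-U\|_2+\|\widetilde T-T\|_2,$$
so the three lemmas give $\mathbb E\|\widehat T-T\|_2^2\lesssim\lambda$. Step 3 is a semidefinite program of polynomial size because $d\le N$. Step 2 becomes one after dualizing the maximum in $\|\cdot\|_*$. Computing to inverse-polynomial accuracy changes only the constants. $\square$

## 5 Proof of Theorem 2.3

We first introduce coordinates that are also used in Section 6. Choose a basis of $S$ that is orthonormal for $\langle\cdot,\cdot\rangle$, and let $a_i\in\mathbb R^r$ list its values at $i$. Then
$$\operatorname*{avg}_ia_ia_i^\top=I,\qquad|a_i|^2\le L.$$
Write $u_k(i)=\theta_k\cdot a_i$ and $G=\sum_k\theta_k^{\otimes m}$, so that $T_{i_1\dots i_m}=G[a_{i_1},\dots,a_{i_m}]$. We may assume that no $u_k$ is zero. With $\bar a=\operatorname{avg}_ia_i$, nonnegativity gives
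$$\theta_k\cdot\bar a=\operatorname*{avg}_iu_k(i)\ge\frac{\|u_k\|_2^2}{\|u_k\|_\infty}\ge\frac{|\theta_k|}{\sqrt L}.\tag{5.1}$$

Put $a_w=a_{i_2}\otimes\dots\otimes a_{i_m}$ and $\psi_w=G[\,\cdot\,,a_{i_2},\dots,a_{i_m}]\in\mathbb R^r$. Let $|z|_G$ be the Frobenius norm of $G[z,\cdot,\dots,\cdot]$. Then
$$|z|_G^2=\operatorname*{avg}_w(z\cdot\psi_w)^2,\qquad|z\cdot\psi_w|\le L^{(m-1)/2}|z|_G.\tag{5.2}$$
The $\theta_k$ span $\mathbb R^r$, so (5.1) gives $G[z,z,\bar a,\dots,\bar a]>0$ for $z\ne0$. Thus $|\cdot|_G$ is a norm. The linear combinations of slices are exactly the maps $w\mapsto z\cdot\psi_w$. By (5.2),
$$\rho=\min_{z\ne0}\operatorname*{avg}_w\mathbb 1[z\cdot\psi_w\ne0]\ge L^{-(m-1)}.\tag{5.3}$$

*Proof of Theorem 2.3.* Let $z=\sum_jv_ja_j$ attain the minimum in (5.3). If $T$ is rational, $v$ can be taken rational, since prescribing the zeros of a combination of slices is a rational linear system. Call a tuple *informative for $i$* if it contains $i$ more than once, or if it is a permutation of $(i,w)$ with $z\cdot\psi_w\ne0$.

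A random tuple is informative for $i$ with probability $\pi_i=m\rho/n+O(n^{-2})$. It is informative for two given indices with probability $O(n^{-2})$. Let $\mathcal N$ count the indices with no informative observation. Since $N=O(n\log n)$,
$$\mathbb E\mathcal N=\sum_i(1-\pi_i)^N\ge(1-o(1))n^\xi.$$
Two distinct indices $i,j$ are both counted with probability
$$(1-\pi_i-\pi_j+O(n^{-2}))^N=(1+o(1))(1-\pi_i)^N(1-\pi_j)^N.$$
By Chebyshev's inequality, $\mathcal N\ge1$ with probability $1-o(1)$.

Take an index $i$ counted by $\mathcal N$ and replace $a_i$ by $a_i+tz$. Equivalently, add $t\sum_jv_ju_k(j)$ to $u_k(i)$ for every $k$. No observed entry changes. By (5.3), for large $n$ some $w$ avoiding $i$ has $z\cdot\psi_w\neq0$, so different values of $t$ give different tensors.

For small $t$, we have applied one invertible map close to the identity to all factors. The factors stay positive, the dimension of their span is unchanged, and the coherence is continuous in $t$. The new tensor is rational when $T$, $v$ and $t$ are. $\square$

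## 6 Proof of Theorem 2.4

We show that each round of Step 2 halves the error outside a small exceptional set of indices, and that Step 3 removes the exceptional set. In this section, $\lesssim$ hides a factor $(2L)^{O_m(1)}$. The constants $\Lambda,C_0,C_1,C_2\ge1$ are of this size.

By Hoeffding's inequality and a union bound over sign vectors,
$$\|P-1\|_\square\le\eta\tag{6.1}$$
with probability at least $1-2^{mn+1}e^{-2mn}$. We assume (6.1) from now on. The analysis of Step 2 uses no other randomness.

Alon and Naor [2] give a deterministic polynomial-time algorithm with the following guarantee. For a rational bilinear form $A$, it finds sign vectors $f,h$ with $A(f,h)\ge\alpha\|A\|_\square$, where $\alpha>0$ is an absolute constant.

**Lemma 6.1 (Span).** *Let $A,\widehat A$ be bilinear forms on $\mathbb R^p\times\mathbb R^{p'}$, with $\operatorname{rank}A\le L$ and $\|\widehat A-A\|_\square\le\gamma$. Given rational $\widehat A$ and $\gamma>0$, one can compute in polynomial time a matrix $F\in\{0,\pm1\}^{p\times L}$ with the following property. For every $f\in[-1,1]^p$ there is $c\in[-2,2]^L$ such that*
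$$\max_{\|h\|_\infty\le1}|A(f-Fc,h)|\lesssim\gamma.$$

*Proof.* Let $\tau=2(L+1)^2\gamma$. Maintain sign vectors $f_1,\dots,f_k$ and $h_1,\dots,h_k$ such that $D=(\widehat A(f_j,h_l))_{j,l}$ is invertible. Start with $k=0$ and $\det D=1$. Define
$$c(f)=(\widehat A(f,h_l))_l\,D^{-1},\qquad\widehat A'(f,h)=\widehat A\Big(f-\sum_jc_j(f)f_j,\,h\Big).$$
Repeatedly make the first available move from this list.

1. If $|(D^{-1})_{lj}|\ge2/\tau$ for some $l,j$, delete $f_j$ and $h_l$.
2. If $|c_j(f)|>2$ for some $j$ and some sign vector $f$, replace $f_j$ by $f$. This is easy to check because $c_j$ is linear.
3. If the Alon–Naor algorithm finds $f,h$ with $\widehat A'(f,h)\ge2\tau$, append them.

These moves multiply $|\det D|$ by $|(D^{-1})_{lj}|$, $|c_j(f)|$ and $\widehat A'(f,h)$, respectively. So each move at least doubles $|\det D|/\tau^k$.

If $k=L+1$, then $D$ is entrywise within $\gamma$ of a singular matrix. Hence $\|D^{-1}\|_{\rm op}\ge1/(k\gamma)$, some entry of $D^{-1}$ has size at least $1/(k^2\gamma)=2/\tau$, and move 1 is available. Thus $k\le L+1$ throughout, and
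$$|\det D|/\tau^k\le(L+1)!\max\{1,\|\widehat A\|_\square/\tau\}^{L+1}.$$
The process therefore stops after polynomially many moves.

At that point $k\le L$, all $|c_j(f)|\le2$ on the cube, and $\|\widehat A'\|_\square\le2\tau/\alpha$. Let $F$ have the columns $f_j$, padded with zero columns. Replacing $\widehat A$ by $A$ costs at most $(1+2L)\gamma$. $\square$

Call a state *$(\delta,\varepsilon)$-accurate* if there are an $r\times L$ matrix $W$ with columns of norm at most $2$, and a set $B\subset[n]$ with $|B|\le\varepsilon n$, such that:

- **(A1)** $|\widehat G-G_W|\le\delta$, where $G_W[x_1,\dots,x_m]=G[Wx_1,\dots,Wx_m]$;
- **(A2)** $|Wc_i-a_i|_G\le\delta$ for every $i\notin B$;
- **(A3)** for every $i\in[n]$, some $c_i^*\in\mathcal Q$ satisfies $|Wc_i^*-a_i|_G\le\delta$.

The algorithm knows neither $W$ nor $B$. Note that $|Wc|\le8L^2$ for $c\in\mathcal Q$. The zero state is $(2^b,0)$-accurate with $W=0$, by (5.2).

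Given an accurate state, put $a_i'=a_i$ for $i\notin B$ and $a_i'=Wc_i$ for $i\in B$. Define
$$T'_{i_1\dots i_m}=G[a'_{i_1},\dots,a'_{i_m}].$$
This tensor agrees with $T$ on tuples that avoid $B$.

**Lemma 6.2.** *For a $(\delta,\varepsilon)$-accurate state, $X-T'$ is a sum of $\lesssim1$ rank-one tensors, each with entries of size $\lesssim\delta$. Moreover, there is $\Lambda\ge L^{(m-1)/2}$ such that $\|X-T'\|_\infty\le\Lambda\delta$ and*
$$\big|\widehat G[c,c_{i_2},\dots,c_{i_m}]-(Wc)\cdot\psi_w\big|\le\Lambda\delta\tag{6.2}$$
*for all $c\in\mathcal Q$ and all $w$ avoiding $B$.*

*Proof.* By telescoping, an entry of $X-T'$ equals
$$(\widehat G-G_W)[c_{i_1},\dots,c_{i_m}]+\sum_{l=1}^mG\big[a'_{i_1},\dots,a'_{i_{l-1}},\,Wc_{i_l}-a'_{i_l},\,Wc_{i_{l+1}},\dots,Wc_{i_m}\big].$$
Expand the first term in coordinates. Expand the $l$-th summand in coordinates in every mode except $l$. Since $|Wc_i-a'_i|_G\le\delta$ for all $i$, this gives at most $L^m+mr^{m-1}$ rank-one tensors of the stated size. The same telescoping over modes $2,\dots,m$ gives (6.2). $\square$

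Set
$$\varepsilon_1=\frac1{4m(L+1)L^{m-1}}.$$

**Lemma 6.3 (Projection).** *There are $C_0,C_1$ with the following property. If the state is $(\delta,\varepsilon)$-accurate with $\varepsilon\le\varepsilon_1/2$, and $\gamma=C_0(\varepsilon+\eta)\delta$, then parts (a)–(c) of Step 2 produce a $(C_1\gamma,\varepsilon_1)$-accurate state.*

*Proof.* We first compare $Y$ with $T'$. With $H=T'-X$,
$$Y-T'=(P-1)\circ H+P\circ\big(\operatorname{clip}_{\Lambda\delta}(T-X)-H\big).$$
The first term has $\|\cdot\|_\square\lesssim\eta\delta$ by (6.1), because the factors of each rank-one piece of $H$ can be absorbed into the test vectors. The second term vanishes on tuples avoiding $B$, and is at most $2\Lambda\delta P_\omega$ in size elsewhere. By (6.1), at most a fraction $m(\varepsilon+\eta)$ of $\Omega_1$ meets $B$. So for a suitable $C_0$,
$$\|Y-T'\|_\square\le\gamma.\tag{6.3}$$

Next we record three properties of $T'$. Write $a'(f)=\operatorname{avg}_if(i)a'_i$, so that $T'(f_1,\dots,f_m)=G[a'(f_1),\dots,a'(f_m)]$. Note that $\varepsilon\le1/(24L^3)$.

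(i) If $\|f\|_\infty\le1$, then $|a'(f)|\le1+8\varepsilon L^2\le2$, by Bessel's inequality.

(ii) Every $z$ with $|z|\le\sqrt L$ equals $2L\,a'(f)$ for some $\|f\|_\infty\le1$. Indeed, $\Sigma=n^{-1}\sum_{i\notin B}a_ia_i^\top\succeq I/2$, and we can take $f(i)=\mathbb 1[i\notin B]\,(\Sigma^{-1}z)\cdot a_i/(2L)$.

(iii) The vector $g=a'(1)$ satisfies $|g-\bar a|\le9\varepsilon L^2\le1/(2\sqrt L)$. By (5.1), $\theta_k\cdot g\ge|\theta_k|/(2\sqrt L)$ for all $k$.

Let $q(x,z)=G[x,z,g,\dots,g]$. By (iii), $q$ is positive semidefinite and
$$\big|G[x,z,\cdot,\dots,\cdot]\big|\le\sum_k|\theta_k\cdot x|\,|\theta_k\cdot z|\,|\theta_k|^{m-2}\lesssim q(x,x)+q(z,z).\tag{6.4}$$

Now let $V=\{a'(f):f\in\Phi\}$, which contains $g$, and put
$$|x|_V=\max_{v_2,\dots,v_m\in V}\big|G[x,v_2,\dots,v_m]\big|.$$
We claim that these few contractions control the whole norm:
$$|x|_G\lesssim|x|_V+\gamma|x|\qquad\text{for all }x\in\mathbb R^r.\tag{6.5}$$

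By (6.3), the form in part (b) is within $\gamma$ of $(f,h)\mapsto q(a'(f),a'(h))$, which has rank at most $r\le L$. Apply Lemma 6.1, using (i) and (ii). Every unit vector $z$ then splits as $z=z^\parallel+z^\perp$, where $z^\parallel$ is a combination of $V$ with coefficients $\lesssim1$, and
$$|z^\perp|\lesssim1,\qquad|q(z^\perp,x)|\lesssim\gamma|x|\quad\text{for all }x.$$
In particular $q(z^\perp,z^\perp)\lesssim\gamma$. For a unit vector $x$, since $g\in V$,
$$q(x,x)=q(x,x^\parallel)+q(x,x^\perp)\lesssim|x|_V+\gamma.$$
For unit vectors $z_2,\dots,z_m$, we have
$$G[x,z_2,\dots,z_m]=G[x,z_2^\parallel,\dots,z_m^\parallel]+\sum_{l=2}^mG[x,z_2^\parallel,\dots,z_{l-1}^\parallel,z_l^\perp,z_{l+1},\dots,z_m].$$
The first term has size $\lesssim|x|_V$. By (6.4), each other term has size
$$\lesssim q(x,x)+q(z_l^\perp,z_l^\perp)\lesssim|x|_V+\gamma.$$
Letting the $z_l$ range over coordinate vectors proves (6.5).

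It remains to check the new state. Let $W'$ have the columns $a'(F_j)$, which have norm at most $2$ by (i). By (6.3), the new $\widehat G$ is entrywise within $\gamma$ of $G_{W'}$. This gives (A1).

The form in part (c) is within $|J|\gamma$ of the same form built from $T'$, which has rank at most $r$. By Lemma 6.1 and (ii), for each $i$ there is $c_i^*\in\mathcal Q$ with $|a_i-W'c_i^*|_V\lesssim\gamma$. Then (6.5) gives (A3).

For (A2), let $\kappa_i=\max_{\varphi\in J}|(Y-T')(e_i,\varphi)|$. For each $\varphi$, choose the first test vector in (6.3) to match the signs of $(Y-T')(e_i,\varphi)$. This gives $\operatorname{avg}_i\kappa_i\le|J|\gamma$. The objective that defines the new $c_i$ differs from $|a'_i-W'c|_V$ by at most $\kappa_i+4L^2\gamma$ on $\mathcal Q$. Comparing $c_i$ with $c_i^*$ and using (6.5), we obtain
$$|a_i-W'c_i|_G\lesssim\gamma+\kappa_i\qquad(i\notin B).$$
At most $\varepsilon_1n/2$ indices have $\kappa_i>2|J|\gamma/\varepsilon_1$. Add them to $B$. Since $|J|/\varepsilon_1\lesssim1$, (A2) follows. $\square$

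The projection lowers the error but enlarges the exceptional set. The next lemma shrinks the set again. Call an observation $T_{i,w}$ *dirty* if $w$ meets $B$.

**Lemma 6.4 (Repair).** *Let the state be $(\delta,\varepsilon_1)$-accurate.*

*(a) Suppose that Fit is run at level $\delta$ for an index $i$, on a list with $d$ dirty observations. Then its output $c$ satisfies $|(a_i-Wc)\cdot\psi_w|\le3\Lambda\delta$ for all but at most $(L+1)d$ listed observations.*

*(b) There is $C_2$ such that running Fit at level $\delta$ for every $i$, on the observations in $\Omega_1$ with first index $i$, gives a $(C_2\delta,C_2\eta)$-accurate state.*

*Proof.* (a) By (5.2) and (6.2), the vector $c_i^*$ in (A3) satisfies the constraint of every observation that is not dirty. So each discarded sublist contains a dirty observation. Each constraint defines a convex subset of $\mathcal Q\subset\mathbb R^L$. By Helly's theorem, a minimal infeasible sublist has at most $L+1$ members. Hence at most $(L+1)d$ observations are dirty or discarded. For any other observation, its constraint and (6.2) give the bound.

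(b) Let $\nu=N_1/n$, and let $\sum^{(i)}$ denote the sum over the observations $(i,w)$ in $\Omega_1$. Let $\chi(w)=\prod_{l\ge2}f_l(i_l)$ with $\|f_l\|_\infty\le1$. Choosing the first test vector in (6.1) to match signs gives
$$\operatorname*{avg}_i\Big|\nu^{-1}{\textstyle\sum^{(i)}}\chi(w)-\operatorname*{avg}_w\chi(w)\Big|\le\eta.$$
Apply this to $\chi=1$, to the indicators $\mathbb 1[i_l\in B]$, and to the entries of $L^{-(m-1)}a_wa_w^\top$. Recall that $\operatorname{avg}_wa_wa_w^\top=I$. By Markov's inequality, all but a fraction $\lesssim\eta$ of the indices $i$ satisfy
$${\textstyle\sum^{(i)}}1\le2\nu,\qquad{\textstyle\sum^{(i)}}\mathbb 1[w\text{ meets }B]\le m\varepsilon_1\nu,\qquad{\textstyle\sum^{(i)}}a_wa_w^\top\succeq\frac\nu2I.\tag{6.6}$$

For such an $i$, remove the exceptions in (a). This lowers the least eigenvalue of the last sum by at most $(L+1)m\varepsilon_1\nu L^{m-1}=\nu/4$. With $z=a_i-Wc$, summing over the remaining observations gives
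$$\frac\nu4|z|_G^2\le\sum(z\cdot\psi_w)^2\le2\nu(3\Lambda\delta)^2.$$
This proves (A2). Conditions (A1) and (A3) are unaffected. $\square$

The last lemma is where the sharp constant enters.

**Lemma 6.5.** *Under the assumptions of Theorem 2.4, there is $\zeta>0$ such that the following holds with probability $1-o(1)$. For every $i$, the vectors $\psi_w$ of the observations used for $i$ in Step 3 span $\mathbb R^r$, even after deleting any set of at most $\zeta\log n$ of them.*

*Proof.* Let $N_2=|\Omega_2|$. By (5.3) and $N_1=o(n\log n)$, we have $N_2\ge(1+\xi/2)N^*$ for large $n$. Also $N_2=O(n\log n)$.

Suppose the conclusion fails at $i$. Then some $j\le r-1$ observations used for $i$ span a proper subspace that contains all but at most $\zeta\log n$ of the vectors for $i$. Fix $j$ positions in $\Omega_2$. They are all used for $i$ with probability at most $(m/n)^j$. Condition on their values.

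By (5.3), each other observation is used for $i$ and lies outside their span with probability at least $(m/n)(\rho-m/n)$, independently. The number of such observations is binomial with mean at least $(1+\xi/3)\log n$. For small enough $\zeta=\zeta(\xi)$, the Chernoff bound shows that this number is at most $\zeta\log n$ with probability at most $n^{-1-\xi/4}$. The total failure probability is at most
$$n\sum_{j<r}(mN_2/n)^j\,n^{-1-\xi/4}=o(1).\qquad\square$$

*Proof of Theorem 2.4.* Recall that $\varepsilon=C_2\eta$ and $\eta\to0$. For large $n$,
$$\varepsilon\le\varepsilon_1/2,\qquad C_0C_1C_2(\varepsilon+\eta)\le1/4.\tag{6.7}$$
By Lemmas 6.3 and 6.4(b), one round of Step 2 turns a $(\delta,\varepsilon)$-accurate state into a $(\delta/4,\varepsilon)$-accurate state.

To control bit lengths, after each round we round the state toward zero on a dyadic grid of mesh $\delta2^{-b}(2L)^{-O_m(1)}$. Since $|G|=\|T\|_2\le2^b$, the rounded state is $(\delta/2,\varepsilon)$-accurate. By induction, after $t$ rounds the state is $(\delta,\varepsilon)$-accurate with $\delta=2^{b-t}$.

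The final set $B$ depends only on $T$ and $\Omega_1$, so it is independent of $\Omega_2$. For each $i$, the number of dirty observations in Step 3 is dominated by a binomial variable with mean $m^2\varepsilon N_2/n=o(\log n)$. It exceeds $\zeta\log n/(L+1)$ with probability $n^{-\omega(1)}$. By Lemmas 6.4(a) and 6.5, the following therefore holds for all $i$ with probability $1-o(1)$. There are tuples $w_1,\dots,w_r$ such that $\psi_{w_1},\dots,\psi_{w_r}$ is a basis of $\mathbb R^r$ and the final $c_i$ satisfies
$$|(a_i-Wc_i)\cdot\psi_{w_l}|\le3\Lambda\delta\qquad(l=1,\dots,r).$$

The injective linear map $\psi\mapsto(a_j\cdot\psi)_{j\le n}$ sends $\psi_w$ to the integer vector $(T_{j,w})_{j\le n}$. By Cramer's rule, every $\psi_w$ is thus a combination of this basis with coefficients of size at most $r!\,2^{br}$. By (5.2),
$$|a_i-Wc_i|_G\le\delta':=3\Lambda L\cdot L!\,2^{bL}\delta\qquad\text{for all }i.$$
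The final state is $(\delta',0)$-accurate. Its exceptional set is empty, so $T'=T$, and Lemma 6.2 gives $\|X-T\|_\infty\le\Lambda\delta'$. This is less than $1/2$ for some $t=O_{m,L}(b)$, and rounding then returns $T$.

Each round consists of two calls to Span and polynomially many linear programs, on numbers of polynomial bit length. Hence the running time is polynomial in $n$ and $b$. $\square$

**Remark 6.6.** Suppose that $L$ grows with $n$ and $N\ge(2L)^{c}\,n\log n$, for a sufficiently large $c=c(m)$. Split the sample into equal halves and take $\eta$ of order $\sqrt{mn/N}$, so that (6.1) and (6.7) hold. In Step 3, use only the observations with first index $i$. Since $\Omega_2$ is independent of $B$, the scalar and matrix Chernoff tail bounds [18] give (6.6) on $\Omega_2$ for every $i$, with probability $1-o(1)$. The last computation in Lemma 6.4 then yields a $(C_2\delta,0)$-accurate state, and $T$ is again recovered exactly in polynomial time.
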